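# Sobolev Transport by Rounding: An Elementary Proof of the Closed-Form Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev transport compares probability measures on a rooted metric graph. The main theorem of Le, Nguyen, Phung and Nguyen (2022) expresses it as an $L^p$ norm. We prove this formula from a finite sum, dominated convergence and Hölder's inequality, with no product measure and no use of Fubini's theorem. The argument evaluates the distance for every Borel reference measure and every $1\le p\le\infty$. In that generality the published statement needs a correction, which the same argument supplies.

## 1 INTRODUCTION

Optimal transport distances rarely have explicit formulas. Trees are an exception: the $1$-Wasserstein distance is the integral, over all points, of the absolute difference between the masses lying beyond the point. Le et al. (2022) introduced the Sobolev transport $\mathcal S_p$ to obtain such a formula for every exponent. Their Proposition 3.5 states that, for any nonnegative Borel measure $\lambda$ on the graph $\mathbb G$,

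$$
\mathcal S_p(\mu,\nu)^p=\int_{\mathbb G}\big|\mu(\Lambda(y))-\nu(\Lambda(y))\big|^p\,\lambda(\mathrm dy),\tag{1.1}
$$

where $\Lambda(y)$ is the part of $\mathbb G$ beyond $y$ as seen from the root. Their algorithm, isometry and kernels all rest on (1.1). For $p=\infty$ we read (1.1) as equality with the essential supremum.

**Related Work.** The simplest earlier proof we know integrates by parts using Fubini's theorem, and then applies Hölder's inequality with its equality case. Evans and Matsen (2012) gave it for $p=1$ and the length measure, and they also studied the right side of (1.1) for general $p$. Le et al. (2022) extended the argument to $\mathcal S_p$. An Orlicz version of the formula appears in Le et al. (2024), and a version for densities on an interval in Leeb (2025).

For $p=1$, Mathey-Prevot and Valette (2023) give two further proofs. One uses Lipschitz-free spaces and Fubini's theorem. The other treats measures on nodes and, like ours, reduces to finitely supported measures. Skandalis and Valette (2026) give a short proof by flows, again for $p=1$ and measures on nodes.

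Our devices are classical. Dyadic rounding from above is borrowed from the theory of right-continuous processes (Karatzas and Shreve, 1991, Chapter 1). Passing from a finite sum to integration by parts is the usual method for Stieltjes integrals. The test functions in our lower bound are the standard ones of $L^p$ duality (Rudin, 1987, Theorem 6.16), and Le et al. also use them for finite $p$.

**Contributions.**

- We obtain the integration by parts by adding finitely many copies of the definition of the derivative and taking one limit. The product measure, the joint measurability of the path indicator, and Fubini's theorem with its hypotheses all drop out.
- We evaluate the distance for every $\lambda$ and $p$. We do this both for continuous test functions, as in the published definition, and without continuity, as the published proof implicitly allows. This proves (1.1) in every case in which it is true.

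These claims have two limits. First, (1.1) is false for some $\lambda$ (Section 4.1), so the full-strength result is necessarily a corrected statement. Second, the proof is simpler in what it relies on, but it keeps the earlier plan of integration by parts followed by Hölder's inequality. A reader who takes Fubini's theorem for granted could repair the earlier proof at about the same length.

Section 2 fixes the setting, Section 3 states the theorem, and Section 4 examines its scope. The complete proof is in Appendix A and uses no result from the works above.

## 2 PRELIMINARIES

Let $\mathbb G=(V,E)$ be a finite connected graph with edge lengths $w_e>0$. Edges are segments that meet only at nodes, and $\mathbb G$ also denotes the set of all their points. It carries the shortest-path metric $d$. We keep the hypothesis of Le et al. (2022).

**Assumption 2.1 (Root).** There is a node $z_0$ joined to each point $x\in\mathbb G$ by exactly one shortest path, denoted $[z_0,x]$.

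**Lemma 2.2 (Edges point away from the root).** *Each edge has a constant-speed parametrization $e:[0,1]\to\mathbb G$ such that*

$$
[z_0,e(t)]=[z_0,e(0)]\ \sqcup\ e((0,t])\qquad(0\le t\le1).
$$

*The half-open edges $e((0,1])$ partition $\mathbb G\setminus\{z_0\}$.*

Fix Borel probability measures $\mu,\nu$ on $\mathbb G$, and put

$$
\Lambda(y):=\{x\in\mathbb G: y\in[z_0,x]\},\qquad r(y):=\mu(\Lambda(y))-\nu(\Lambda(y)).
$$

Then $|r|\le1$ and $r(z_0)=0$.

Let $\lambda$ be any Borel measure on $\mathbb G$ with values in $[0,\infty]$. Write $\|\cdot\|_p$ for the norm of $L^p(\mathbb G,\lambda)$ and $p'$ for the exponent conjugate to $p$. The set of *atoms* of $\lambda$ is

$$
D:=\{y\in\mathbb G:\lambda(\{y\})>0\}.
$$

## 3 SOBOLEV TRANSPORT DISTANCE

**Definition 3.1 (Critic).** A *critic* is a pair $(f,h)$ of real functions on $\mathbb G$ such that $h$ is Borel and $\lambda$-integrable on each path $[z_0,x]$, and

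$$
f(x)-f(z_0)=\int_{[z_0,x]}h\,\mathrm d\lambda\qquad\text{for all }x\in\mathbb G.\tag{3.1}
$$

**Definition 3.2 (Sobolev transport).** For $1\le p\le\infty$, let

$$
\mathcal S_p(\mu,\nu):=\sup\Big\{\int f\,\mathrm d(\mu-\nu):\ (f,h)\text{ a critic},\ f\text{ continuous},\ \|h\|_{p'}\le1\Big\}.
$$

Let $\widetilde{\mathcal S}_p(\mu,\nu)$ be the same supremum without the continuity requirement.

Thus $\mathcal S_p$ is the distance of Le et al., who call $h$ the graph derivative of $f$. The proof below also shows that $\Lambda(y)$ and $r$ are Borel, and that $f$ is bounded and Borel.

**Theorem 3.3 (Closed-form formula).** *For every nonnegative Borel measure $\lambda$ and every $1\le p\le\infty$,*

$$
\widetilde{\mathcal S}_p(\mu,\nu)=\sup_{\lambda(A)<\infty}\|r\mathbf 1_A\|_p,
\qquad
\mathcal S_p(\mu,\nu)=\sup_{\substack{\lambda(A)<\infty\\ A\cap D=\varnothing}}\|r\mathbf 1_A\|_p,\tag{3.2}
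$$

*where $A$ ranges over Borel sets. In particular, if $\lambda$ is $\sigma$-finite, then*

$$
\widetilde{\mathcal S}_p(\mu,\nu)=\|r\|_p,
\qquad
\mathcal S_p(\mu,\nu)=\|r\mathbf 1_{\mathbb G\setminus D}\|_p.\tag{3.3}
$$

*For such $\lambda$, formula (1.1) therefore always holds for $\widetilde{\mathcal S}_p$. It holds for $\mathcal S_p$ whenever $\lambda$ has no atom other than possibly $z_0$.*

**Sketch of Proof of Theorem 3.3.** Round each point away from the root to a dyadic grid on its edge. The rounded measures have finite support, so for them the identity

$$
\int f\,\mathrm d(\mu-\nu)=\int h\,r\,\mathrm d\lambda\tag{3.4}
$$

is a finite linear combination of instances of (3.1). As the grid is refined, the path to the rounded point decreases exactly to $[z_0,x]$. Hence (3.4) passes to the limit, with no exceptional points even when the measures have atoms. Hölder's inequality gives the upper bound, and the choice $h=\mathbf 1_A\operatorname{sgn}(r)|r|^{p-1}$ gives the lower bound for finite $p$.

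For an edge $e$, let $\gamma_e:=\{x\in\mathbb G:e\subset[z_0,x]\}$.

**Corollary 3.4 (Discrete case).** *Let $\lambda$ be $\sigma$-finite and without atoms, let $p<\infty$, and let $\mu,\nu$ be supported on $V$. With the convention $\infty\cdot0=0$,*

$$
\mathcal S_p(\mu,\nu)^p=\sum_{e\in E}\lambda(e)\,|\mu(\gamma_e)-\nu(\gamma_e)|^p.
$$

## 4 PROPERTIES OF THE FORMULA

Nothing in this section is needed for the proof.

### 4.1 The Correction Is Necessary

Take $\mathbb G=[0,1]$, $z_0=0$, $\mu=\delta_1$, $\nu=\delta_0$ and $p<\infty$. Then $r=\mathbf 1_{(0,1]}$.

**Atoms.** Let $\lambda$ be Lebesgue measure plus $\delta_{1/2}$. Continuity of $f$ forces $h(1/2)=0$, so

$$
f(1)-f(0)=\int_0^1h(t)\,\mathrm dt\le\|h\|_{p'}.
$$

Thus $\mathcal S_p(\mu,\nu)^p\le1$, whereas the right side of (1.1) is $2$. The published proof fails where it treats every element of $L^{p'}$ as the derivative of a continuous function.

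**Measures that are not $\sigma$-finite.** Let $\lambda$ be $0$ on Lebesgue-null Borel sets and $\infty$ on all other Borel sets. Every integrable $h$ vanishes almost everywhere, so both distances are $0$. The right side of (1.1) is infinite.

### 4.2 Graphs with Cycles

Lemma 2.2 gives $|E|=|V|-1$, so Assumption 2.1 forces $\mathbb G$ to be a tree. Le et al. also intend to cover graphs in which only the *nodes* have unique shortest paths to $z_0$. In such a graph, each edge outside the shortest-path tree contains one *tie point*, which has two shortest paths (see the proof of Lemma 2.2). To give (3.1) a meaning, choose one of the two paths at each tie point.

For finite $\lambda$, the formula $\widetilde{\mathcal S}_p=\|r\|_p$ remains valid in this setting. Indeed, split each tie point into two leaves. No shortest path from the root continues past a tie point, so this produces a tree with the same root paths. The chosen paths identify $\mathbb G$ with this tree minus finitely many leaves, to which we give mass zero. Since $L^{p'}(\lambda)\subset L^1(\lambda)$, each critic with $\|h\|_{p'}\le1$ extends to those leaves by (3.1). Theorem 3.3 on the tree gives the claim.

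With continuity imposed, the formula can fail even for the length measure. Take the triangle with unit edges and nodes $z_0,a,b$, and let $\mu=\delta_a$ and $\nu=\delta_b$. Then $\|r\|_1=2$. If $f$ is continuous and $\|h\|_\infty\le1$, then $f$ is $1$-Lipschitz on both halves of the edge from $a$ to $b$. Hence $\mathcal S_1(\delta_a,\delta_b)\le1$.

### 4.3 What the Formula Contains

The two ingredients we retain from the earlier proof are themselves special cases of the theorem.

**Integration by parts.** Let $p=1$ and $\nu=\delta_{z_0}$, and let $\lambda$ be finite and without atoms. The choice $h=1$ is optimal by monotonicity of the integral, so (1.1) says

$$
\int\lambda([z_0,x])\,\mu(\mathrm dx)=\int\mu(\Lambda(y))\,\lambda(\mathrm dy).
$$

Applying this to the measures $h^+\lambda$ and $h^-\lambda$ recovers (3.4).

**Hölder's inequality.** Take a star with $m$ unit edges, rooted at its centre, with the length measure. For measures on the nodes, the values of $r$ on the edges can form any vector $c$ with $\sum_i|c_i|\le1$. Taking $h=b_i$ on the $i$th edge, formula (1.1) and scaling give $\sum_i b_ic_i\le\|b\|_{\ell^{p'}}\|c\|_{\ell^p}$ for all $b,c\in\mathbb R^m$.

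## 5 CONCLUSION

Rounding away from the root reduces the identity behind the closed form of Sobolev transport to a finite sum. The resulting proof applies to every reference measure and every exponent. It also gives the exact correction to the published statement: critics detect only sets of finite measure, and continuous critics do not detect atoms.

## A PROOFS

### A.1 Proofs for Section 2

**For Lemma 2.2.**

*Proof.* Let an edge of length $w$ have endpoints $u,v$ at distances $a\le b$ from $z_0$, so that $b\le a+w$. The point at length $s$ from $u$ along this edge has distance $\min(a+s,\ b+w-s)$ from $z_0$.

If $b<a+w$, the two values agree at $s=(b-a+w)/2\in(0,w)$. That point has two shortest paths, arriving from opposite sides, which contradicts Assumption 2.1. Hence $b=a+w$, and every point of the edge is reached through $u$. Set $e(0)=u$ and $e(1)=v$.

A node $v\ne z_0$ equals $e(1)$ for exactly one edge, namely the last edge of $[z_0,v]$. The root equals $e(1)$ for no edge. This gives the partition. ∎

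### A.2 Proofs for Section 3

**For Theorem 3.3.**

*Proof.* Let $(f,h)$ be a critic. The finitely many paths $[z_0,v]$, $v\in V$, cover $\mathbb G$. Hence $h\in L^1(\lambda)$ and $|f-f(z_0)|\le\|h\|_1$.

On each edge, $f(e(t))=f(e(0))+\int_{e((0,t])}h\,\mathrm d\lambda$. This is right-continuous in $t$, with left jump $\int_{\{e(t)\}}h\,\mathrm d\lambda$ at $t>0$. Also, (3.1) at the root gives $\int_{\{z_0\}}h\,\mathrm d\lambda=0$. Therefore

$$
f\text{ is continuous}\iff h=0\text{ on }D.\tag{A.1}
$$

*Step 1: rounding.* Define $\pi_n(z_0):=z_0$ and $\pi_n(e(t)):=e(2^{-n}\lceil2^nt\rceil)$ for $0<t\le1$. By Lemma 2.2, $\pi_n$ is a Borel map with finite range, and

$$
[z_0,\pi_n(x)]\ \downarrow\ [z_0,x]\qquad\text{for every }x\in\mathbb G.\tag{A.2}
$$

For $z$ in the range of $\pi_n$, put $c_z:=(\mu-\nu)(\pi_n^{-1}\{z\})$. These numbers sum to zero. Multiplying (3.1) at $z$ by $c_z$ and adding gives

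$$
\int f\circ\pi_n\,\mathrm d(\mu-\nu)=\int h\,r_n\,\mathrm d\lambda,
$$

where

$$
r_n(y):=\sum_z c_z\mathbf 1_{[z_0,z]}(y)=(\mu-\nu)\{x:y\in[z_0,\pi_n(x)]\}.
$$

By (A.2), the Borel sets on the right decrease to $\Lambda(y)$. Thus $r_n\to r$ pointwise, with $|r_n|\le1$. By (A.2) and the integrability of $h$, we also have $f\circ\pi_n\to f$ pointwise and boundedly. So $r$ and $f$ are Borel, and dominated convergence on both sides proves (3.4).

For the remaining steps, let $S$ be either of the two distances. Let $M$ be the corresponding supremum in (3.2), and call the sets $A$ occurring in it *allowed*.

*Step 2: $S\le M$.* Let $(f,h)$ be a critic admitted in the definition of $S$. The sets $A_k:=\{|h|>1/k\}$ are allowed, by the integrability of $h$ and (A.1). By (3.4), dominated convergence and Hölder's inequality,

$$
\int f\,\mathrm d(\mu-\nu)=\lim_{k\to\infty}\int_{A_k}h\,r\,\mathrm d\lambda\le\sup_k\|r\mathbf 1_{A_k}\|_p\le M.
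$$

*Step 3: $M\le S$.* The zero critic gives $S\ge0$, and we may assume $S<\infty$. For an allowed set $A$ and $1\le q<\infty$, put

$$
h:=\mathbf 1_A\operatorname{sgn}(r)|r|^{q-1},\qquad f(x):=\int_{[z_0,x]}h\,\mathrm d\lambda,
$$

with $h=0$ wherever $r=0$. Since $|h|\le\mathbf 1_A$ and $h(z_0)=0$, this is a critic with $\|h\|_{p'}<\infty$. By (A.1), $f$ is continuous if $A\cap D=\varnothing$. Scaling and (3.4) now give

$$
\int_A|r|^q\,\mathrm d\lambda\le S\,\|h\|_{p'}.\tag{A.3}
$$

If $p<\infty$, take $q=p$ and let $N:=\|r\mathbf 1_A\|_p<\infty$. Either $N=0$, or $\|h\|_{p'}=N^{p-1}$ and (A.3) reads $N^p\le SN^{p-1}$. In both cases $N\le S$.

If $p=\infty$, apply (A.3) with $q=1$ to the allowed set $B:=A\cap\{|r|>S\}$. It gives $\int_B|r|\,\mathrm d\lambda\le S\lambda(B)$, which forces $\lambda(B)=0$. Thus $\|r\mathbf 1_A\|_\infty\le S$. This proves (3.2).

Finally, if $\lambda$ is $\sigma$-finite, then $D$ is countable. Both $\mathbb G$ and $\mathbb G\setminus D$ are then increasing unions of Borel sets of finite measure, so (3.2) becomes (3.3). The last assertion follows from $r(z_0)=0$. ∎

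**For Corollary 3.4.**

*Proof.* Let $y$ be an interior point of an edge $e$. The shortest path from $z_0$ to a node contains $y$ exactly when it contains $e$. Hence $r(y)=\mu(\gamma_e)-\nu(\gamma_e)$. Since $\lambda(V)=0$ and $D=\varnothing$, integrating edge by edge in (3.3) gives the result. ∎
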